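# Bounding the Error of Multi-Issue Decompositions via Convex Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Shapley value can be approximated by splitting the agents into groups and solving each group's game separately. For strongly sub-additive games, Azari Soufiani, Chickering, Charles and Parkes bound the error of this decomposition by the weight of the corresponding cut in a pairwise similarity graph. We give a short proof based on one observation: adding the pairwise similarities to such a game makes it convex, and the error bound says exactly that the new game is super-additive. For the same games, we deduce that each agent's Shapley value changes by at most half the cut weight, and that this constant is best possible.

**Keywords**

Coalitional game theory, Shapley value, Convex games, Graph partitioning

## 1. INTRODUCTION

Suppose that crowd workers supply labels for a classifier and are paid their Shapley values. Exact payments depend on exponentially many coalitions. Azari Soufiani et al. [2] therefore cluster the workers and compute payments inside each cluster, trying to keep together workers whose contributions overlap.

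Their main theorem [2, Theorem 3] justifies this method for strongly sub-additive games: the error in a coalition's value is at most the total similarity of its separated pairs. The proof first bounds the similarity of two coalitions, by induction on both of their sizes. A second induction, on the number of groups, then merges two groups and rearranges the resulting double sums.

This leaves two questions. Is there a direct reason why pairs control the error? And how much accuracy does that reason guarantee for the payments?

### 1.1 Our Contributions

Let $v$ be strongly sub-additive, and let $Q(S)$ be the total similarity of the pairs inside $S$. We show that $v+Q$ is convex and read off the theorem from this fact. The whole proof is one identity (Lemma 1) and one telescoping sum (Theorem 1). It treats all groups at once, needs no similarity measure between coalitions, and relies on no outside result.

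Averaging over orders of the agents then improves the Shapley error bound of [2] from twice the cut weight to half of it. An example shows that no smaller constant works.

### 1.2 Related Work

The problem, the hypothesis and the theorem come from [2], which contains the only earlier proof that we know. The algebra in our Lemma 1 is a special case of the identity in the inductive step of their Lemma 4. Our contribution is to read it as the convexity of $v+Q$, which makes the rest of their argument unnecessary.

Convex games are due to Shapley [9], and the telescoping proof that they are super-additive is standard. Comparing marginal contributions in a convex game and its subgames underlies the population monotonicity result of Sprumont [10]. The game $Q$ is a graph game in the sense of Deng and Papadimitriou [5], and the within-group Shapley value is the value of Aumann and Drèze [1]. Adding a function to correct the signs of second differences is also a known device; see Narasimhan and Bilmes [8], Iyer and Bilmes [7] and, with graph cut functions, Byrnes [3].

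The closest inequality outside game theory is the pairwise redundancy bound of Corah and Michael [4], restated by Downie et al. [6, Lemma IV.2]. Its single-element case rearranges to the conclusion of our Lemma 1. It is stated for submodular functions with a further third-order property, whereas strongly sub-additive games need not be submodular (§5.2).

### 1.3 Outline

After fixing notation in §2, we construct the convex game in §3. The main theorem and its consequence for the Shapley value follow in §4. Finally, §5 gives games that attain the bounds.

## 2. PRELIMINARY DEFINITIONS

A *game* on a finite set $N$ of agents is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $A+i$ for $A\cup\{i\}$. The *marginal contribution* of an agent $i\notin A$ is
$$\partial_i v(A)=v(A+i)-v(A).$$

**DEFINITION 1** ([2]). *A game $v$ is strongly sub-additive if, for all $A,B,C\subseteq N$,*
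$$v(A\cup B)\le v(A)+v(B) \tag{1}$$
*and*
$$v(A\cup B\cup C)-v(A\cup B)-v(A\cup C)-v(B\cup C)+v(A)+v(B)+v(C)\ge 0. \tag{2}$$

**DEFINITION 2** ([9]). *A game $u$ is convex if $\partial_i u(A)\le\partial_i u(B)$ whenever $A\subseteq B\subseteq N\setminus\{i\}$.*

### 2.1 Shapley Value

Given an order of $N$, let $P_i$ be the set of agents that precede $i$. A uniformly random order of $N$ induces a uniformly random order of each subset $C$. The Shapley value of $i\in C$ in the game restricted to $C$ is therefore
$$Sh_v(C,i)=\mathbb E\big[\partial_i v(P_i\cap C)\big]. \tag{3}$$

## 3. PAIRWISE SIMILARITY AND CONVEXITY

The *pairwise similarity* of distinct agents $i$ and $j$, denoted $\mathcal M_2(\{i\},\{j\})$ in [2], is
$$w_{ij}=v(\{i\})+v(\{j\})-v(\{i,j\}).$$
Under (1) it is nonnegative. Let $Q(S)$ be the sum of $w_{ij}$ over the unordered pairs in $S$.

**LEMMA 1.** *If $v$ is strongly sub-additive, then $u=v+Q$ is convex.*

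PROOF. We can pass from $A$ to $B$ one agent at a time, so it suffices to take $B=A+j$ with $j\notin A+i$. The presence of $j$ raises the marginal contribution of $i$ to $Q$ by $w_{ij}$. Hence
$$\partial_i u(A+j)-\partial_i u(A)=v(A+i+j)-v(A+i)-v(A+j)+v(A)+w_{ij}.$$
This is the left side of (2) for the sets $A,\{i\},\{j\}$, so it is nonnegative. $\square$

## 4. MULTI-ISSUE DECOMPOSITION AND ITS ERROR

Fix a partition $C_1,\dots,C_K$ of $N$, and let $C(i)$ be the group containing $i$. The decomposition replaces $v$ by the sum of the games $v_k(S)=v(S\cap C_k)$. Its *error* and its *cut weight* on a coalition $S$ are
$$\epsilon(S)=v(S)-\sum_k v(S\cap C_k),\qquad W(S)=Q(S)-\sum_k Q(S\cap C_k).$$
Thus $W(S)$ is the total similarity of the pairs in $S$ that the partition separates, each counted once.

**THEOREM 1.** *If $v$ is strongly sub-additive, then for every partition and every $S\subseteq N$,*
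$$-W(S)\le\epsilon(S)\le 0.$$

PROOF. The upper bound is sub-additivity (1). For the lower bound, fix any order of the agents and let $u=v+Q$. Then
$$u(S)=\sum_{i\in S}\partial_i u(S\cap P_i)\;\ge\;\sum_{i\in S}\partial_i u\big(S\cap P_i\cap C(i)\big)=\sum_k u(S\cap C_k).$$
The inequality is Lemma 1, and both equalities are telescoping sums, the second taken within each group. Substituting $u=v+Q$ gives $\epsilon(S)+W(S)\ge0$. $\square$

### 4.1 Comparison with the Original Statement

Theorem 3 of [2] is printed as
$$\epsilon(S)\le\sum_{1\le \ell\ne k\le K}\ \sum_{i\in C_k\cap S,\ j\in C_\ell\cap S} w_{ij}.$$
Three points clarify why Theorem 1 gives it at full strength.

- **Counting.** The right side is $W(S)$ or $2W(S)$, according to whether pairs of groups are unordered or ordered. We obtain the smaller bound.
- **Sign.** The printed inequality already follows from $\epsilon\le0$. The quantity actually estimated in [2] is $-\epsilon$, and their Corollary 1 needs a bound on $|\epsilon|$. Theorem 1 covers both signs.
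- **Components.** The choice $v_k(S)=v(S\cap C_k)$ is made in the first display of their proof. The claim would be false for arbitrary $v_k$ depending only on $S\cap C_k$. For example, take $v=0$, $v_1(S)=-|S\cap C_1|$ and all other $v_k=0$. Then $\epsilon(S)=|S\cap C_1|$, while $W(S)=0$.

### 4.2 Approximating Shapley

Let $\zeta=W(N)$ be the weight of the whole cut, and let $d_i=\sum_{j\notin C(i)}w_{ij}$ be the part incident to agent $i$.

**COROLLARY 1.** *If $v$ is strongly sub-additive, then for every partition and every agent $i$,*
$$-\frac{d_i}{2}\;\le\;Sh_v(N,i)-Sh_v(C(i),i)\;\le\;\frac{\zeta-d_i}{3}.$$
*In particular, $|Sh_v(N,i)-Sh_v(C(i),i)|\le\zeta/2$.*

PROOF. By (3), the difference of the Shapley values is the expectation of
$$X=\partial_i v(P_i)-\partial_i v(P_i\cap C(i))=\epsilon(P_i+i)-\epsilon(P_i).$$
Applying Lemma 1 to the first expression and Theorem 1 to the second gives
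$$-\sum_{j\in P_i\setminus C(i)}w_{ij}\;\le\;X\;\le\;W(P_i).$$
Any other agent precedes $i$ with probability $1/2$, and any two other agents both precede $i$ with probability $1/3$. Taking expectations yields the two bounds. The last claim follows from $0\le d_i\le\zeta$. $\square$

This implies the error bounds in Corollaries 1 and 2 and Theorem 4 of [2]. It also covers their recursive partitioning algorithm. Each separated pair is cut at exactly one split, so $\zeta$ is the sum of the weights of the successive cuts.

## 5. GAMES THAT ATTAIN THE BOUNDS

### 5.1 Labels Game

In the labels game of [2], agent $i$ holds a finite set $B_i$ of items, and $v(S)=|\bigcup_{i\in S}B_i|$. Condition (1) is clear. Condition (2) holds because its left side counts the items held by all three coalitions.

Suppose that no item is held by more than two agents. Then $v(S)+Q(S)=\sum_{i\in S}|B_i|$, so every convexity inequality for $v+Q$ is an equality. The lower bounds of Theorem 1 and Corollary 1 are therefore attained for every partition, coalition and agent.

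In particular, take two agents who hold the same single item, and separate them. Then $\zeta=1$, and each is paid $1$ instead of $1/2$. Hence the constant in the bound $\zeta/2$ cannot be reduced.

### 5.2 A Game That Is Not Submodular

Let $N=\{1,2,3\}$ and $v(\{1,3\})=v(N)=2$, and give every other nonempty coalition the value $1$. Condition (1) is again clear. If one of the sets in (2) contains another, say $A\subseteq B$, then (2) reduces to (1) for $A$ and $C$. Otherwise the sets are the three singletons or the three pairs, and the left side of (2) is $1$ or $0$ respectively. So $v$ is strongly sub-additive. It is not submodular, since $\partial_1v(\{2\})=0<1=\partial_1v(\{2,3\})$.

For the partition $\{1,2\},\{3\}$ we have $\zeta=1$ and $d_1=0$, while
$$Sh_v(N,1)-Sh_v(\{1,2\},1)=\frac56-\frac12=\frac13.$$
Thus the upper bound of Corollary 1 is also attained.

## 6. REFERENCES

[1] Robert J. Aumann and Jacques H. Drèze. Cooperative games with coalition structures. *International Journal of Game Theory*, 3:217–237, 1974.

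[2] Hossein Azari Soufiani, David M. Chickering, Denis X. Charles, and David C. Parkes. Approximating the Shapley value via multi-issue decompositions. In *AAMAS*, pages 1209–1216, 2014.

[3] Kevin Byrnes. Maximizing general set functions by submodular decomposition. *arXiv:0906.0120*, 2009.

[4] Micah Corah and Nathan Michael. Distributed submodular maximization on partition matroids for planning on large sensor networks. In *IEEE Conference on Decision and Control*, 2018.

[5] Xiaotie Deng and Christos H. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19(2):257–266, 1994.

[6] Andrew Downie, Bahman Gharesifard, and Stephen L. Smith. Submodular maximization with limited function access. *arXiv:2201.00724*, 2022.

[7] Rishabh Iyer and Jeff Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. In *UAI*, 2012. arXiv:1207.0560.

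[8] Mukund Narasimhan and Jeff Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. In *UAI*, 2005.

[9] Lloyd S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

[10] Yves Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2:378–394, 1990.
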